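# On the worst-case tail in Bernstein's inequality for self-adjoint operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a tail bound for the norm of a sum of independent, centered self-adjoint random operators of norm at most one. The bound is a sum of scalar Bennett tails over the eigenvalues of the variance, with small eigenvalues entering through their trace, multiplied by the factor that Laplace transform estimates miss. Suppose that Minsker's effective-rank inequality gives a bound below 0.09. Then our estimate matches, up to an absolute constant, the largest probability compatible with the given variance. Beyond the sub-Gaussian range, the matching lower bound requires decreasing the threshold by one.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent, centered, self-adjoint random matrices with $\|X_i\|\le1$, and let $S_m:=\sum_{i\le m}X_i$. Write $v_1\ge v_2\ge\dots$ for the eigenvalues of $V=\sum_i\mathbb EX_i^2$, and put $\sigma^2:=v_1$, $r:=\operatorname{tr}V/\sigma^2$ and

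$$\Psi_\sigma(t):=\frac{t^2/2}{\sigma^2+t/3},\qquad H(v,t):=(v+t)\log\Big(1+\frac tv\Big)-t .$$

The matrix Laplace transform method [AW02], [Oli10], [Tro12] bounds $\mathbb P(\|S_n\|>t)$ by $2e^{-\Psi_\sigma(t)}$ times the dimension. Following [HKZ11], Minsker [Min11, Theorem 2.1] replaced the dimension by $r$, up to a correction factor greater than one. Refinements appear in [Tro15], [KS24]. The strongest version known to us is due to Martinez-Taboada and Ramdas [MR26, Corollary 5.3]:

$$\mathbb P\Big(\max_{m\le n}\|S_m\|>t\Big)\le 2r\,e^{-H(\sigma^2,t)}\le 2r\,e^{-\Psi_\sigma(t)}.\tag{1.1}$$

This note asks how large the probability can really be when $V$ is given. We show that for $\Psi_\sigma(t)\ge\max(3,\log r)$,

$$\mathbb P\Big(\max_{m\le n}\|S_m\|>t\Big)\le\frac{C}{\sqrt{\Psi_\sigma(t)}}\sum_{k:\,v_k>0}e^{-H(v_k,t)}\tag{1.2}$$

with an absolute constant $C$. The condition on $t$ holds whenever Minsker's bound is below $0.09$. In this range, and for every $V$, the right-hand side (truncated at one) is attained up to a constant if $t\le\sigma^2$. For larger $t$ it is attained at the threshold $t-1$.

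For scalar sums, the "missing factor" in front of the exponential was recovered by Talagrand [Tal95] and Bentkus [Ben04]. Bounds that involve a whole sequence of variances are known for matrices with independent entries [LvHY18]. The inequalities of [BBvH23], [BvH24] can be smaller than (1.2) for particular models, since they use covariance information that $V$ does not contain.

Section 2 gives an upper bound valid for all $t>0$. Section 3 derives (1.2) and the lower bounds, and Section 4 treats empirical integral operators.

## 2. A tail bound for independent random matrices

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\preceq$ for the semidefinite order, and $P\circ Q:=(PQ+QP)/2$. Let $\phi(\theta):=e^\theta-\theta-1$.

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be independent self-adjoint $d\times d$ random matrices with $\mathbb EX_i=0$ and $\|X_i\|\le1$ a.s. Let $V\succeq\sum_i\mathbb EX_i^2$ have eigenvalues $\sigma^2=v_1\ge\dots\ge v_d$, with $\sigma>0$. Fix $A\ge1$ and put $v_*:=\sigma^2/A$. Then, for all $t>0$,*

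$$\mathbb P\Big(\max_{m\le n}\|S_m\|>t\Big)\le\frac{C_A}{\sqrt{1+\Psi_\sigma(t)}}\sum_{k=1}^dT(v_k),\qquad T(v):=\begin{cases}e^{-H(v,t)},&v\ge v_*,\\ \dfrac v{v_*}e^{-H(v_*,t)},&v<v_*,\end{cases}$$

*where $C_A$ depends only on $A$.*

**Remarks:**

1. For $A=1$ the sum equals $re^{-H(\sigma^2,t)}$, so this case already gains a factor of order $\sqrt{\Psi_\sigma(t)}$ over (1.1). We do not optimize $C_A$, and (1.1) can be numerically smaller for moderate $t$.
2. Let $v_2=\dots=v_d=\sigma^2/2$, $t=\sigma\sqrt{2\log d}$ and $\sigma\to\infty$. In the limit, the bounds in (1.1) exceed one, while the theorem with $A=2$ gives $C/(d\sqrt{\log d})$.

*Proof.* Each $v_k$ calls for its own Laplace parameter, so we use a matrix parameter, chosen as a fixed point. The missing factor then comes from combining two entropy inequalities. For other uses of entropy and resampling in matrix concentration, see [CT14], [PMT16], [Erc26]. We need the convexity of $\operatorname{tr}f(\cdot)$ for convex $f$ and the following result; see [Car10] for both.

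**Theorem** (Klein; Lindblad [Lin74]). *The function $D(R\|\rho):=\operatorname{tr}(R\log R-R\log\rho-R+\rho)$ is nonnegative and jointly convex on pairs of positive definite matrices.*

Below, $C$ depends only on $A$ and may change from line to line. Fix $t$, write $H(v):=H(v,t)$, and let $N:=t^2/(\sigma^2+t)$, so that $\frac23\Psi_\sigma(t)\le N\le2\Psi_\sigma(t)$. To each $v>0$ associate

$$\theta:=\log(1+t/v),\qquad\gamma:=\frac t{v+t}=1-e^{-\theta}.$$

Direct computation, together with $\phi(\theta)=\int_0^{t/v}\frac{y}{1+y}\,dy$, gives

$$H(v)=t\theta-v\phi(\theta),\qquad H'(v)=-\phi(\theta),\qquad\frac{t^2}{2(v+t)}\le v\phi(\theta)\le\frac{t^2}{v+t}.\tag{2.1}$$

In particular, $N/2\le v\phi(\theta)\le AN$ on $[v_*,\sigma^2]$. Let $\theta_1$ and $\theta_*$ correspond to $\sigma^2$ and $v_*$. Then

$$\theta_1\le\theta_*\le\min(A\theta_1,\theta_1+\log A),\qquad t\theta_1\ge N,\qquad\theta_1^2/2\le\phi(\theta_1)\le N/\sigma^2.\tag{2.2}$$

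Suppose first that $N<256A^4$. Then $H(v_*)\le H(\sigma^2)+C$, so $\sum_kT(v_k)\ge C^{-1}re^{-H(\sigma^2)}$, and (1.1) suffices. We recall its proof, which applies to our $V$. The computation in [Min11, (2.3)–(2.4)] gives

$$\mathbb E\operatorname{tr}\phi(\pm\theta_1S_n)\le\operatorname{tr}\big(e^{\phi(\theta_1)V}-I\big)\le r\big(e^{\phi(\theta_1)\sigma^2}-1\big).$$

As in [MR26], Doob's inequality for $1+\operatorname{tr}(\cosh(\theta_1S_m)-I)$ then yields (1.1).

From now on $N\ge256A^4$, and $\varepsilon:=N^{-1/2}\le1/(16A^2)$. By symmetry, it is enough to bound the probability that $\lambda_{\max}(S_m)>t$ for some $m$.

*Step 1: the matrix parameter.* For $\ell\in\mathbb R$, define $v(\ell)\in[v_*,\sigma^2]$ by requiring $H(v(\ell))$ to be the point of $[H(\sigma^2),H(v_*)]$ nearest to $\ell$. By (2.1),

$$\ell\mapsto\log v(\ell)\ \text{ is nonincreasing and }(2/N)\text{-Lipschitz}.\tag{2.3}$$

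Through this map, every function of $v$, such as $\theta$, becomes a function of $\ell$.

Let $F(x):=e^x$ for $x\le0$ and $F(x):=1+x$ for $x\ge0$. Given a self-adjoint $\Theta$ with $\theta_1I\preceq\Theta\preceq\theta_*I$, set

$$B_m:=\Theta\circ S_m-t\Theta+2I,\quad B:=B_n,\quad\omega:=F(B),\quad\rho:=\mathbb E\omega\succ0,\quad\Lambda:=-\log\rho.$$

The map $\Theta\mapsto\theta(\Lambda)$ is continuous and sends this compact convex set into itself. By Brouwer's theorem we can choose $\Theta$ with $\Theta=\theta(\Lambda)$.

Put $Y_i:=\Theta\circ X_i$, $W:=\sum_iY_i$ and $\xi:=(B-I)_+$. If $S_mu=\lambda u$ with $\|u\|=1$ and $\lambda>t$, then $\langle u,B_mu\rangle=(\lambda-t)\langle u,\Theta u\rangle+2\ge2$. Doob's inequality for the submartingale $\operatorname{tr}(B_m-I)_+^2$ therefore gives

$$\mathbb P\Big(\max_{m\le n}\lambda_{\max}(S_m)>t\Big)\le M:=\mathbb E\operatorname{tr}\xi^2.\tag{2.4}$$

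*Step 2: reduction to the fluctuations of $\xi$.* Let

$$\bar\xi_i:=\mathbb E[\xi\mid X_j,\ j\ne i],\qquad\eta_i:=\xi-\bar\xi_i,\qquad\mathcal E:=\sum_i\mathbb E\|\eta_i\|_2^2.$$

Since $\xi^2(B-I)\succeq0$, we have $\mathbb E\operatorname{tr}\xi^2W\ge(t\theta_1-1)M\ge t\theta_1M/2$.

On the other hand, $\bar\xi_i$ is independent of the centered matrix $Y_i$, and $\mathbb E\bar\xi_i^2\preceq\mathbb E\xi^2$. Hence

$$\mathbb E\operatorname{tr}\xi^2Y_i=2\operatorname{Re}\mathbb E\operatorname{tr}\eta_iY_i\bar\xi_i+\mathbb E\operatorname{tr}\eta_i^2Y_i\le2\sqrt{\mathbb E\|\eta_i\|_2^2\,\operatorname{tr}(\mathbb E\xi^2\,\mathbb EY_i^2)}+\theta_*\mathbb E\|\eta_i\|_2^2 .$$

From $Y_i^2\preceq\frac12(\Theta X_i^2\Theta+X_i\Theta^2X_i)$ we get $\sum_i\mathbb EY_i^2\preceq\theta_*^2\sigma^2I$. Summing over $i$ and using $\theta_*\le A\theta_1$, we obtain $tM\le4A\sigma\sqrt{M\mathcal E}+2A\mathcal E$. The first term on the right is at most $tM/2+8A^2\sigma^2\mathcal E/t$, so

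$$M\le16A^2\mathcal E/N.\tag{2.5}$$

*Step 3: two entropy inequalities.* Define

$$\rho_i:=\mathbb E[\omega\mid X_i],\qquad a:=\mathbb E\operatorname{tr}\omega W=\sum_i\mathbb E\operatorname{tr}(\rho_i-\rho)Y_i,\qquad b:=\operatorname{tr}\rho(\Lambda+2I-t\Theta).$$

Let $\omega_i:=\mathbb E[\omega\mid X_1,\dots,X_i]$. Joint convexity, applied conditionally on $X_i$, shows that $\mathbb ED(\rho_i\|\rho)\le\mathbb ED(\omega_i\|\omega_{i-1})$. The right-hand sides telescope, and $\log F(x)\le x$. Thus

$$\sum_i\mathbb ED(\rho_i\|\rho)\le\mathbb E\operatorname{tr}\omega\log\omega+\operatorname{tr}\rho\Lambda\le a+b.\tag{2.6}$$

Now fix $i$, and let a prime indicate that $X_i$ has been replaced by an independent copy $X_i'$. Put $g(x):=x-\log F(x)$. By exchangeability,

$$\begin{aligned}\mathbb ED(\omega'\|\omega)&=\tfrac12\mathbb E\operatorname{tr}(\omega-\omega')(\log\omega-\log\omega')\\&=\mathbb E\operatorname{tr}\omega Y_i-\tfrac12\mathbb E\operatorname{tr}\big(F(B)-F(B')\big)\big(g(B)-g(B')\big).\end{aligned}$$

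Both $F$ and $g$ are nondecreasing, with slopes at least $1$ and $1/2$ on $[1,\infty)$. Therefore

$$(F(x)-F(y))(g(x)-g(y))\ge\tfrac12\big((x-1)_+-(y-1)_+\big)^2.$$

Expanding in the eigenbases of $B$ and $B'$, we see that the last trace above is at least $\frac12\|\xi-\xi'\|_2^2$. This quantity has mean $\mathbb E\|\eta_i\|_2^2$.

Joint convexity, applied conditionally on $(X_i,X_i')$, gives

$$\mathbb ED(\omega'\|\omega)\ge\mathbb ED(\rho_i'\|\rho_i)=\mathbb E\operatorname{tr}(\rho_i-\rho)\log\rho_i=\mathbb E\big[D(\rho_i\|\rho)+D(\rho\|\rho_i)\big].$$

Consequently,

$$\sum_i\mathbb E\big[D(\rho_i\|\rho)+D(\rho\|\rho_i)\big]+\tfrac12\mathcal E\le a.\tag{2.7}$$

*Step 4: combining the inequalities.* The following deterministic estimate is proved at the end of this section.

**Lemma 2.1.** *Let $N\ge256A^4$, $\rho=e^{-\Lambda}$ and $\Theta=\theta(\Lambda)$. There is $C_0=C_0(A)$ such that, for every $R\succ0$ and every self-adjoint $X$ with $\|X\|\le1$,*

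$$\operatorname{tr}(R-\rho)(\Theta\circ X)\le D(R\|\rho)+\varepsilon D(\rho\|R)+(1-\varepsilon)\operatorname{tr}\big[\rho\,\big(\phi(\Theta)+C_0\sigma^{-2}I\big)X^2\big].$$

Add (2.6) and (2.7) with weights $1-\varepsilon$ and $\varepsilon$. Then bound $a$ by the lemma with $R=\rho_i$ and $X=X_i$. All the entropies cancel, and we are left with

$$\tfrac\varepsilon2\mathcal E\le b+\operatorname{tr}\big[\rho\,\big(\phi(\Theta)+C_0\sigma^{-2}I\big)V\big].$$

To remove the ambient dimension, add $\operatorname{tr}\rho-\operatorname{tr}e^{2I-t\Theta}$ to the right-hand side. This quantity is nonnegative by Jensen's inequality, because $F$ is convex and $\mathbb EB=2I-t\Theta\preceq0$.

Let $(\ell_k,e_k)$ and $(v_j,\tilde e_j)$ be orthonormal eigensystems of $\Lambda$ and $V$. We have shown that

$$\tfrac\varepsilon2\mathcal E\le\sum_{k,j}|\langle e_k,\tilde e_j\rangle|^2Q(\ell_k,v_j),\tag{2.8}$$

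where, with $\theta=\theta(\ell)$,

$$Q(\ell,y):=e^{-\ell}\big(\ell+3-t\theta+(\phi(\theta)+C_0\sigma^{-2})y\big)-e^{2-t\theta}.$$

We claim that $Q(\ell,y)\le CT(y)$ for all $\ell\in\mathbb R$ and $y\in[0,\sigma^2]$. First let $y\ge v_*$ and write $v=v(\ell)$. By (2.1) and the mean value theorem,

$$\ell-t\theta+\phi(\theta)y=\ell-H(v)+\phi(\theta)(y-v)=\big(\ell-H(v)\big)+q\big(H(v)-H(y)\big)$$

for some $q\in[1/(2A^2),2A^2]$. By the definition of $v(\ell)$, the two differences on the right cannot have opposite signs. The expression therefore equals $q'x$, where $x:=\ell-H(y)$ and $q'$ lies in the same interval as $q$. Hence

$$Q(\ell,y)\le e^{-H(y)}e^{-x}(3+C_0+q'x)\le Ce^{-H(y)}.$$

For $y<v_*$, the claim follows because $Q$ is affine in $y$, and $Q(\ell,0)\le0$ by the inequality $1+z\le e^z$.

Now (2.8) gives $\mathcal E\le C\sqrt N\sum_jT(v_j)$. The theorem follows from (2.4) and (2.5). $\square$

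*Proof of Lemma 2.1.* For $x\in(0,1)$ let $s:=1/x-1$, and introduce the following functions of $v$:

$$\zeta_x:=\frac{xt}{xt+v},\qquad\alpha:=\int_0^1\zeta_x\,dx,\qquad\beta:=\int_0^1\zeta_x^2\,dx,\qquad\chi:=\int_0^1s\,\zeta_x^2\,dx,$$

$$p:=\theta-2\varepsilon\alpha,\qquad w:=p+\varepsilon\beta.$$

In matrix expressions, they are evaluated at $\Lambda$. Integration gives $2\alpha-\beta=\gamma$ and $\beta+\chi=\theta-\gamma\le\theta^2/2$. In particular, $w=\theta-\varepsilon\gamma$. Since $\zeta_x\le\gamma\le\theta$, we also have $\theta/2\le p\le w\le\theta$.

Let a dot denote the derivative $-v\,d/dv$. Then $\dot\theta=\gamma$, and

$$\dot\zeta_x=\zeta_x(1-\zeta_x),\qquad0\le\dot p\le\gamma,\qquad0\le\dot\chi\le2\chi.\tag{2.9}$$

*(a) Linearization.* We bound $D(\rho\|R)$ from below by a variational argument of the type found in [Kos86]. Let $(R_j,e_j')$ be an orthonormal eigensystem of $R$, and let $\varrho_k:=e^{-\ell_k}$. Then

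$$D(\rho\|R)=\sum_{j,k}|\langle e_j',e_k\rangle|^2\Big(R_j-\varrho_k-\varrho_k\log\frac{R_j}{\varrho_k}\Big)=\int_0^1\sum_{j,k}\frac{|\langle e_j',(R-\rho)e_k\rangle|^2}{R_j+s\varrho_k}\,dx.$$

Completing the square in each term shows that, for any matrix $z$, the integrand is at least

$$2\operatorname{Re}\operatorname{tr}z^*(R-\rho)-\operatorname{tr}z^*Rz-s\operatorname{tr}z\rho z^*.$$

Take $z=\zeta_xX$ and put $Z:=\int_0^1\zeta_xX^2\zeta_x\,dx$. This gives

$$D(\rho\|R)\ge\operatorname{tr}(R-\rho)(2\alpha\circ X-Z)-\operatorname{tr}\rho\beta X^2-\operatorname{tr}\rho X\chi X.$$

Let $U:=p\circ X+\varepsilon Z$ and $J:=\operatorname{tr}(e^{-\Lambda+U}-\rho-\rho U)$. The inequality $D(R\|e^{-\Lambda+U})\ge0$ reads $\operatorname{tr}(R-\rho)U\le D(R\|\rho)+J$. Hence

$$\operatorname{tr}(R-\rho)(\Theta\circ X)-D(R\|\rho)-\varepsilon D(\rho\|R)\le J+\varepsilon\operatorname{tr}\rho\beta X^2+\varepsilon\operatorname{tr}\rho X\chi X.\tag{2.10}$$

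*(b) Estimate of $J$.* The Dyson expansion and cyclicity of the trace give

$$J=\sum_{m\ge2}\frac1{m!}\,\mathbb E_u\operatorname{tr}\big(\rho^{u_1}U\cdots\rho^{u_m}U\big),$$

where $u$ is uniformly distributed on the simplex $\{u_j\ge0,\ \sum_ju_j=1\}$.

Write $U=\int fX^{\iota}h\,d\mu$. Here the measure $\mu$ on triples $(f,\iota,h)$ gives mass $1/2$ to each of $(p,1,1)$ and $(1,1,p)$, and mass $\varepsilon\,dx$ to $(\zeta_x,2,\zeta_x)$. Note that $\int fh\,d\mu=w$. The $m$-th trace is an integral, with respect to $\mu^{\otimes m}$, of terms

$$\operatorname{tr}\big(G_1(\Lambda)X^{\iota_1}\cdots G_m(\Lambda)X^{\iota_m}\big),\qquad G_j(\ell):=h_{j-1}(\ell)f_j(\ell)e^{-u_j\ell},\quad h_0:=h_m.$$

With $\bar G_j(\ell):=\int_\ell^\infty|G_j'|$, we claim that

$$\big|\operatorname{tr}\big(G_1(\Lambda)X^{\iota_1}\cdots G_m(\Lambda)X^{\iota_m}\big)\big|\le\operatorname{tr}\big(\bar G_1(\Lambda)\cdots\bar G_m(\Lambda)X^2\big).\tag{2.11}$$

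Indeed, $G_j(\Lambda)=-\int G_j'(y)P_y\,dy$, where $P_y:=\mathbf 1\{\Lambda\le y\}$. Let $y=\min_jy_j$. Since $m\ge2$, a cyclic shift turns $\operatorname{tr}(P_{y_1}X^{\iota_1}\cdots P_{y_m}X^{\iota_m})$ into $\operatorname{tr}(P_yXKXP_y)$ with $\|K\|\le1$. Its modulus is at most $\operatorname{tr}P_yX^2=\operatorname{tr}(P_{y_1}\cdots P_{y_m}X^2)$. Integrating against $\prod_j|G_j'(y_j)|$ proves (2.11).

Next we compare $\bar G_j$ with $G_j$. Put $\nu(f):=\sup_{[v_*,\sigma^2]}\dot f/f$ and $\tau:=1/(1+\theta_1)$. Since $\gamma\le2\theta/(1+\theta)\le4\tau p$, (2.9) gives

$$\nu(p)\le\min(2,4\tau),\qquad\nu(\zeta_x)=\frac{\sigma^2}{xt+\sigma^2},\qquad\int_0^1\nu(\zeta_x)\,dx=\frac{\theta_1}{e^{\theta_1}-1}\le2\tau.$$

Also $\zeta_x^2\le\gamma\le4\tau w$. Thus $\nu:=\nu(f)+\nu(h)$ satisfies $\nu\le2$ and

$$\int fh\,e^{C\nu}d\mu\le(1+C\tau)w,\qquad\int fh\,\nu^2e^{C\nu}d\mu\le C\tau^2w.\tag{2.12}$$

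Let $\nu_j:=\nu(h_{j-1})+\nu(f_j)\le4$. If $u_j\ge2\nu_j/N$, then $G_j$ is nonincreasing by (2.3), so $\bar G_j=G_j$. In all cases, $h_{j-1}f_j$ is nondecreasing and grows by a factor of at most $A^{\nu_j}$. Therefore

$$\bar G_j(\ell)=G_j(\ell)+2\int_\ell^\infty(G_j')_+\le(2A^{\nu_j}-1)G_j(\ell)\le(1+C\nu_j)G_j(\ell).$$

Since $\mathbb P(u_j<y)\le my$, we have

$$\mathbb E_u\prod_j\big(1+C\nu_j\mathbf 1\{u_j<2\nu_j/N\}\big)\le1+\frac{Cm}N\Big(\sum_j\nu_j^2\Big)e^{C\sum_j\nu_j}.$$

Now use $\sum_j\nu_j^2\le2\sum_j(\nu(f_j)+\nu(h_j))^2$, integrate with respect to $\mu^{\otimes m}$, and apply (2.12). For every $\ell$,

$$\int\mathbb E_u\prod_j\bar G_j(\ell)\,d\mu^{\otimes m}\le e^{-\ell}w^m\Big(1+\frac{Cm^2\tau^2}Ne^{Cm\tau}\Big)\le e^{-\ell}\Big(w^m+\frac CN\big(we^{C\tau}\big)^m\Big).$$

Dividing by $m!$ and summing over $m\ge2$ gives $e^{-\ell}\big(\phi(w)+CN^{-1}\phi(we^{C\tau})\big)$. By (2.2), $we^{C\tau}\le\theta_1+C\min(1,\theta_1)$, so $\phi(we^{C\tau})\le C\phi(\theta_1)\le CN/\sigma^2$.

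We use these bounds for all terms except those with $m=2$ and $\iota_1=\iota_2=1$, which we keep exactly. The share of those terms in $\phi(w)$ is $p^2/2$. Hence

$$J\le\operatorname{tr}\big[\rho\big(\phi(w)+C\sigma^{-2}I\big)X^2\big]+J_2,\tag{2.13}$$

where

$$J_2:=\frac12\int_0^1\operatorname{tr}\big[\rho^u(p\circ X)\rho^{1-u}(p\circ X)\big]du-\frac12\operatorname{tr}\rho p^2X^2.$$

*(c) The quadratic terms.* Order the eigenvalues so that $\ell_1\le\dots\le\ell_d$. Write $p_k:=p(\ell_k)$, $\chi_k:=\chi(\ell_k)$ and $L_{kl}:=\int_0^1\varrho_k^u\varrho_l^{1-u}du$. Then

$$J_2+\varepsilon\operatorname{tr}\rho(X\chi X-\chi X^2)=\sum_{k<l}c_{kl}\,|\langle e_k,Xe_l\rangle|^2,$$

where, since $p$ and $\chi$ are nondecreasing in $\ell$,

$$\begin{aligned}c_{kl}&=\Big(\frac{p_k+p_l}2\Big)^2L_{kl}-\frac{p_k^2\varrho_k+p_l^2\varrho_l}2+\varepsilon(\varrho_k-\varrho_l)(\chi_l-\chi_k)\\&\le(p_l^2-p_k^2)L_{kl}-p_k^2\Big(\frac{\varrho_k+\varrho_l}2-L_{kl}\Big)+\varepsilon\varrho_k(\chi_l-\chi_k).\end{aligned}$$

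Put $\Delta:=\ell_l-\ell_k$. We have $L_{kl}\le\min\{(\varrho_k+\varrho_l)/2,\ \varrho_k/\Delta\}$. By (2.3) and (2.9),

$$p_l^2-p_k^2\le4\theta_*^2\Delta/N,\qquad\chi_l-\chi_k\le\theta_*^2\min(1,2\Delta/N).$$

So the first term in the bound on $c_{kl}$ is at most $4\theta_*^2\varrho_k/N$, and the second is nonpositive. If $\Delta<4$, the third term is at most $8\theta_*^2\varrho_k/N$. If $\Delta\ge4$, the second term is at most $-\theta_1^2\varrho_k/16$, and it absorbs the third because $\varepsilon\le1/(16A^2)$. In both cases $c_{kl}\le C\varrho_k/\sigma^2$ by (2.2).

Together with (2.13), this bounds the right-hand side of (2.10) by

$$\operatorname{tr}\big[\rho\big(\phi(w)+\varepsilon(\beta+\chi)+C\sigma^{-2}I\big)X^2\big].$$

Finally,

$$\phi(w)+\varepsilon(\beta+\chi)=e^{\theta-\varepsilon\gamma}-1-(1-\varepsilon)\theta\le(1-\varepsilon)\phi(\theta)+\tfrac12\varepsilon^2\gamma^2e^\theta,$$

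and $\varepsilon^2\gamma^2e^\theta=t^2/(Nv(v+t))\le A^2/\sigma^2$. $\square$

## 3. The worst-case tail for a given variance

We now compare Theorem 2.1 with diagonal examples. For a nonzero matrix $V\succeq0$, let $p^*(V,t)$ be the supremum of $\mathbb P(\|S_n\|>t)$ over all $n$ and all independent, centered, self-adjoint $X_i$ with $\|X_i\|\le1$ and $\sum_i\mathbb EX_i^2=V$.

Let $\Pi_k$ be independent Poisson variables with means $v_k$, and define

$$\Pi^*:=\max_k(\Pi_k-v_k),\qquad\mathcal B(V,t):=\min\Big\{1,\ \frac1{\sqrt{\Psi_\sigma(t)}}\sum_{k:\,v_k>0}e^{-H(v_k,t)}\Big\}.$$

**Theorem 3.1.** *Let $\delta>0$ and suppose that $\Psi_\sigma(t)\ge\max(3,\delta\log r)$. Under the assumptions of Theorem 2.1,*

$$\mathbb P\Big(\max_{m\le n}\|S_m\|>t\Big)\le C_\delta\,\mathcal B(V,t).\tag{3.1}$$

*In the opposite direction,*

$$p^*(V,t)\ge\mathbb P(\Pi^*>t)\ge\frac{c_\delta\,\mathcal B(V,t)}{1+t/\sigma^2},\qquad p^*(V,t-1)\ge\mathbb P(\Pi^*>t-1)\ge c_\delta\,\mathcal B(V,t).\tag{3.2}$$

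*The positive constants $c_\delta$ and $C_\delta$ depend only on $\delta$.*

**Remarks:**

1. If in addition $t\le\sigma^2$, then $p^*(V,t)$, $\mathcal B(V,t)$ and $\mathbb P(\Pi^*>t)$ agree up to constants. In this range, no bound that depends only on $V$ and $t$ can improve (3.1) by more than a constant factor.
2. When $\Psi_\sigma(t)$ is of smaller order than $\log r$, Theorem 2.1 remains valid, but we do not claim that it is sharp.

*Proof.* Take $A=e^{3/\delta}$ and let $\Sigma:=\sum_{v_k\ge v_*}e^{-H(v_k)}$. By (2.1),

$$H(v)-H(v')\ge\tfrac N2\log(v'/v),\qquad0<v\le v'\le\sigma^2.$$

Since $N\ge2$, this gives $e^{-H(v)}\le T(v)$. Since $\frac N2\log A\ge\log r$, it also gives

$$\sum_{v_k<v_*}T(v_k)\le Ar\,e^{-H(v_*)}\le Ae^{-H(\sigma^2)}\le A\Sigma.$$

Thus

$$\Sigma\le\sum_{v_k>0}e^{-H(v_k)}\le\sum_kT(v_k)\le(1+A)\Sigma,\tag{3.3}$$

and (3.1) follows from Theorem 2.1.

For the lower bounds, take $n\ge\sigma^2$ and let the $X_i$ be diagonal in an eigenbasis of $V$, with independent entries. Let the $k$-th entry equal $1$ with probability $v_k/(n+v_k)$, and $-v_k/n$ otherwise. This entry has mean zero and variance $v_k/n$. As $n\to\infty$, $\lambda_{\max}(S_n)$ converges in law to $\Pi^*$. Hence $p^*(V,y)\ge\mathbb P(\Pi^*>y)$ for every $y$.

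Let $\Pi$ be Poisson with mean $v\in[v_*,\sigma^2]$, and let $j\in\{0,1\}$. Consider the $\lceil v/t\rceil$ smallest integers $m>v+t-j$. There are at least $(v+t)/(2t)$ of them. Put $y:=1-j+v/t$. Since $t\ge N\ge2$, these integers satisfy $v<m\le v+t+y\le2(v+t)$. Stirling's bound gives

$$\mathbb P(\Pi=m)\ge\frac{e^{-H(v,m-v)}}{e\sqrt m},$$

and Taylor's formula in the second argument of $H$ gives

$$H(v,m-v)\le H(v,t)+y\theta+\frac{y^2}{2(v+t)}\le H(v,t)+(1-j)\theta+2.$$

Summing over $m$, we get, with an absolute constant $c>0$,

$$\mathbb P(\Pi-v>t-j)\ge c\,\frac{\sqrt{v+t}}t\,e^{-H(v,t)-(1-j)\theta}\ge\frac{c\,e^{-H(v,t)}}{\sqrt{AN}\,(1+At/\sigma^2)^{1-j}}.$$

A union of independent events has probability at least $\frac12\min(1,\text{sum of their probabilities})$. Together with (3.3), this proves (3.2). $\square$

**Remark.** Theorem 2.1 and (3.1) also hold for self-adjoint Hilbert–Schmidt operators on a separable Hilbert space, provided that $V$ is trace class. Let $P_j$ be the projection onto the first $j$ eigenvectors of $V$. Then $\sum_i\mathbb E(P_jX_iP_j)^2\preceq P_jVP_j$, so the compressed sums satisfy our bounds with eigenvalues $v_1,\dots,v_j$. Almost surely the $X_i$ vanish on $\ker V$, and therefore $\|P_jS_mP_j\|$ increases to $\|S_m\|$. The claim follows by letting $j\to\infty$.

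## 4. Application: empirical integral operators

Let $K$ be a measurable positive definite kernel with $\kappa:=\sup_xK(x,x)<\infty$ and separable reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x:=K(\cdot,x)$. Given i.i.d. points $Z_1,\dots,Z_n$, consider the following operators on $\mathcal H_K$:

$$L_{K,n}:=\frac1n\sum_{i=1}^n\langle\cdot,K_{Z_i}\rangle K_{Z_i},\qquad L_K:=\mathbb EL_{K,n}.$$

Assume that $L_K\ne0$, and let $\mu_1\ge\mu_2\ge\dots$ be its positive eigenvalues.

Set $X_i:=\kappa^{-1}(\langle\cdot,K_{Z_i}\rangle K_{Z_i}-L_K)$. Each $X_i$ is a difference of two positive contractions, so $\|X_i\|\le1$. Moreover,

$$\mathbb EX_i^2\preceq\kappa^{-2}\,\mathbb E\big[K(Z_i,Z_i)\langle\cdot,K_{Z_i}\rangle K_{Z_i}\big]\preceq L_K/\kappa.$$

We may therefore apply (3.1) with $V=nL_K/\kappa$ and $\delta=1$, at the threshold $nt/\kappa$.

**Corollary 4.1.** *If $\Psi:=\dfrac{nt^2}{2\kappa(\mu_1+t/3)}\ge\max\Big(3,\log\dfrac{\operatorname{tr}L_K}{\mu_1}\Big)$, then*

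$$\mathbb P\big(\|L_{K,n}-L_K\|>t\big)\le\frac C{\sqrt\Psi}\sum_k\exp\Big(-\frac n\kappa H(\mu_k,t)\Big),$$

*where $C$ is an absolute constant.*

The exponent in [Min11, Corollary 4.1] involves the full trace $\sum_k\mu_k$. Here each eigenvalue contributes at its own rate, and no effective-rank factor appears in front of the bound.
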